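# High-dimensional Linear Bandits with Knapsacks: Minimax Regret under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with knapsacks (CBwK) with $K$ arms and horizon $T$, where rewards and consumptions are $s$-sparse linear functions of a $d$-dimensional covariate. Ma, Xia and Jiang proved regret $\widetilde O(s\sqrt{KT})$ under a margin condition. We show that under the same assumptions the minimax regret is $\widetilde\Theta(\sqrt T+Ks^{3/5}T^{2/5})$. If the dual function also grows quadratically, it is $\widetilde\Theta(Ks^{3/5}T^{2/5})$. Neither covariate diversity nor non-degeneracy is needed, and the dependence on $d$ and on the number of resources is polylogarithmic. The upper and lower bounds match when $T\gtrsim s^{7/2}$, $K\lesssim (T/s)^{1/5}$ and $d\ge T^2$, and they extend to every margin exponent in $[0,1]$. The optimal algorithm takes time exponential in $s$, and a polynomial-time variant achieves $T^{4/9}$ in place of $T^{2/5}$. As a by-product, we show that non-degeneracy can be dropped from the conditions of Ma, Xia and Jiang for polylogarithmic regret, while diversity cannot.

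## 1. Introduction

Bandits with knapsacks (Badanidiyuru et al., 2013) describe a decision maker who learns the value of her actions while each action draws on limited resources. In advertising, pricing and recommendation, the outcome also depends on a covariate describing the customer, which gives the CBwK problem (Agrawal and Devanur, 2016). This covariate often has a great many coordinates, of which few matter. Ma, Xia and Jiang (2023), hereafter MXJ, showed that such sparsity makes the regret logarithmic in $d$. Their bound is $\widetilde O(T^{2/3})$ for well-conditioned covariates and $\widetilde O(\sqrt T)$ under a margin condition. It becomes logarithmic in $T$ after three further conditions are added: diverse covariates, quadratic growth of the dual function, and non-degeneracy.

Diversity is a strong requirement. Each arm must be optimal on a set of covariates rich enough to identify all of its parameters, so the condition fails as soon as one arm is never optimal. To our knowledge, no bound below $\sqrt T$ was known in this model without a condition of this kind.

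In this paper, we determine the minimax regret without diversity. The rate comes from the following balance. After $R$ forced pulls of an arm, its typical prediction error is $\delta=\sqrt{s/R}$. By the margin condition, about $\delta T$ rounds remain undecided. The covariates of those rounds may be badly conditioned, and learning on them costs $\sqrt{s\delta T}$ per arm. Equating this cost with $R$ gives $R=s^{3/5}T^{2/5}$.

### 1.1 Main Results and Contributions

The table compares our bounds with those of MXJ. It omits logarithms, the constants in the assumptions, and an additive burn-in that is polylogarithmic in $T$. In the last row $K$ is fixed, and $m$ is the number of resources.

| Conditions beyond well-conditioned covariates | MXJ | This paper |
|---|---|---|
| none | $\sqrt T+K^{1/3}s^{2/3}T^{2/3}$ (Thm. 3) | $K\sqrt{sT}$, tight |
| margin | $s\sqrt{KT}$ (Thm. 5) | $\sqrt T+Ks^{3/5}T^{2/5}$, tight |
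| margin, growth | $s\sqrt{KT}$ (Thm. 5) | $Ks^{3/5}T^{2/5}$, tight |
| margin, growth, diversity | $s^2m^2$ if non-degenerate (Thm. 8) | $s^2$ |

First, we separate the cost of allocation from the cost of learning (Theorem 3). Under a margin condition with exponent $\alpha\in[0,1]$, learning costs
$$\widetilde O\big(Ks^{(2+\alpha)/(4+\alpha)}T^{2/(4+\alpha)}\big).$$
Allocation costs $O(\sqrt T\log 2m)$, with no dependence on $s$, $K$ or $d$, and it is polylogarithmic under quadratic growth.

Second, we prove that the exponents of $K$, $s$ and $T$ are all optimal (Theorem 4). For $\alpha=1$, the hard instances satisfy every hypothesis of the logarithmic regret theorem of MXJ except diversity.

Third, we give a polynomial-time variant with learning cost $\widetilde O(K^2s^{2/3}T^{4/9})$ for $\alpha=1$ (Theorem 5). We also show that, with diverse covariates, a different tuning of the main algorithm has polylogarithmic regret without non-degeneracy (Theorem 6).

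### 1.2 Related Literature

Sparse contextual bandits have polylogarithmic regret when a margin condition is combined with good conditioning on the regions where the arms are optimal (Bastani and Bayati, 2020; Lee et al., 2025). Without such conditioning, Duan et al. (2024) obtained $\widetilde O(T^{2/(3+\alpha)})$ for two arms and no knapsacks. Our exponent $2/(4+\alpha)$ is smaller for every $\alpha$.

For sparse CBwK, the recent corruption-robust analysis of Wang et al. (2026) gives $T^{2/3}$ under population coverage and $\sqrt T$ under on-policy coverage. The polylogarithmic bounds of Xu (2026) and Ben Yahmed (2026) concern finitely many contexts and non-degenerate linear programs. A $\sqrt T$ rate without a margin condition also follows from the reductions of Han et al. (2023) and Slivkins et al. (2023), combined with the inefficient sparse forecaster of Gerchinovitz (2013). We therefore do not claim the exponent of $T$ as new at $\alpha=0$.

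Several of our tools come from earlier work. Counterfactual counts, and our bonus at $\alpha=0$, are due to Xu and Zeevi (2020). Our estimator combines Maurey's sparsification, as used by Zhang (2002), with tests on disagreement sets in the spirit of Amortila et al. (2024). Clipping a loss at a fraction of the gap follows Simchowitz and Jamieson (2019). The lower bound builds on the informative but costly actions of Hao et al. (2020) and on the second-moment method for sparse detection (Ingster et al., 2010).

Our price update uses shrinking domains (Hazan and Kale, 2014), dual localization (Gao et al., 2025), and re-targeting to the remaining capacity (Ma et al., 2025). When outcomes are seen before acting, polylogarithmic regret is already known without non-degeneracy (Jiang et al., 2025) and without re-solving (Lyu, 2026).

## 2. Notations

We write $f\lesssim g$ if $f\le cg$ for a universal constant $c$. The symbols $c_0,c_1,c_2,c_3$ denote sufficiently large universal constants. Let $[K]=\{1,\dots,K\}$, $y_+=\max(y,0)$, and
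$$\ell=8\log(10dKmT).$$
The history after round $t$ is $\mathcal H_t$. The operators $\mathbb E_x$ and $\mathbb P_x$ integrate over a fresh covariate $x$ with the history held fixed.

## 3. High-dimensional Contextual BwK

We use the model of MXJ, with the bounds on covariates, means and noise rescaled to one. In round $t\in[T]$, a covariate $x_t\in[-1,1]^d$ is drawn independently from an unknown distribution $F$. The learner chooses $a_t\in\mathcal A=\{0\}\cup[K]$. The null arm $0$ earns and consumes nothing, and we set $\mu_0=0$, $W_0=0$. An arm $a\in[K]$ yields the reward and consumption
$$r_t=\langle\mu_a,x_t\rangle+\xi_t,\qquad b_t=W_ax_t+\omega_t\in\mathbb R^m .$$
Given $\mathcal H_{t-1}$, $x_t$ and $a_t$, each noise coordinate $\xi$ satisfies $\mathbb Ee^{\eta\xi}\le e^{\eta^2/2}$ for all $\eta\in\mathbb R$.

Write $\theta_{a,0}=\mu_a$ and $y_{t,0}=r_t$. For $i\in[m]$, let $\theta_{a,i}$ be row $i$ of $W_a$ and let $y_{t,i}=b_{t,i}$. Every $\theta_{a,i}$ is unknown and $s$-sparse, and $|\langle\theta_{a,i},x\rangle|\le1$ on the support of $F$.

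Resource $i$ has capacity $T\rho_i$, where $\rho_i\in(0,1]$. The process ends when a capacity is first exceeded, and the reward of that round is forfeited. Define
$$g_a(x,\lambda)=\langle\mu_a-W_a^\top\lambda,x\rangle,\qquad D(\lambda)=\mathbb E_x\max_{a\in\mathcal A}g_a(x,\lambda)+\langle\rho,\lambda\rangle .$$
Fix a minimizer $\lambda^*$ of $D$ over $\lambda\ge0$, and let $D^*=D(\lambda^*)$. By duality the fluid benchmark is $V^{\rm UB}=TD^*$, and we put
$$\operatorname{Regret}=V^{\rm UB}-\mathbb E[\text{collected reward}].$$
The value $V^{\rm UB}$ is at least the expected hindsight optimum (MXJ, Lemma 1), and the two coincide on our hard instances. Our results therefore hold for both benchmarks.

As in MXJ, the learner is given a number $Z\ge\max(1,D^*/\rho_{\min})$. Since $D(\lambda)\ge\langle\rho,\lambda\rangle$, we have $\|\lambda^*\|_1\le Z$. Prices are chosen from $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le2Z\}$.

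### 3.1 Conditions on the covariates and the dual problem

**Assumption 1 (Compatibility).** For some $\phi\in(0,1]$, the matrix $\Sigma=\mathbb E_x xx^\top$ satisfies $v^\top\Sigma v\ge\phi\|v\|_1^2/s$ whenever some $s$ coordinates of $v$ carry at least half of $\|v\|_1$.

The sparse eigenvalue condition of MXJ implies this with $\phi\gtrsim\phi_{\min}$ (Bickel et al., 2009, Lemma 4.1).

Let $\Gamma(x,a)=\max_bg_b(x,\lambda^*)-g_a(x,\lambda^*)$. Let $\operatorname{gap}(x)$ be the difference between the two largest of the values $g_a(x,\lambda^*)$, $a\in\mathcal A$.

**Assumption 2 (Margin).** For some $\alpha\in[0,1]$ and $M\ge1$, we have $\mathbb P_x(\operatorname{gap}(x)\le\delta)\le M\delta^\alpha$ for all $\delta>0$.

The case $\alpha=1$ is the static dual margin condition of MXJ. The case $\alpha=0$ imposes nothing.

**Assumption 3 (Growth).** For some $0<L\le\rho_{\min}/Z$, we have $D(\lambda)-D^*\ge L\|\lambda-\lambda^*\|_1^2$ on $\Lambda$.

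This follows from Assumption 5.1 of MXJ at the initial capacity alone. Indeed, integration along segments gives the inequality near $\lambda^*$, and convexity extends it to $\Lambda$ with a smaller constant. When Assumption 3 is not imposed we set $L=0$.

## 4. Sparse Estimation at All Scales

In round $t$ our algorithms play $a_t=\pi_t(x_t)$, where the map $\pi_t$ is determined by $\mathcal H_{t-1}$. The *counterfactual count*
$$N_t(x,a)=\sum_{u<t}\mathbf 1\{\pi_u(x)=a\}$$
records how often arm $a$ would have been played at $x$. The first $KR$ rounds play each non-null arm $R$ times, regardless of the covariates. We always take $R\ge128\ell s^2/\phi^2$, so that
$$\Delta:=\frac{4s}{\phi}\sqrt{2\ell/R}\le\frac12 .$$
Let $\mathcal Z$ be the set of $z\in\frac1{4s}\mathbb Z^d$ with $1\le\|z\|_0\le2s$ and $\|z\|_\infty\le3T$.

**Algorithm 1 (Estimator of $\theta_{a,i}$ in round $t>KR$).**

1. Compute the Dantzig selector (Candès and Tao, 2007): $\tilde\theta_{a,i}$ minimizes $\|\theta\|_1$ subject to
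$$\Big\|\frac1R\sum_{u\le KR:\,a_u=a}x_u(y_{u,i}-\langle\theta,x_u\rangle)\Big\|_\infty\le\sqrt{2\ell/R}.$$
2. For $z\in\mathcal Z$, let $I_z=\{u<t:a_u=a,\ \langle z,x_u\rangle\ge1\}$. Say that $\theta$ passes test $z$ if
$$\Big|\sum_{u\in I_z}(y_{u,i}-\langle\theta,x_u\rangle)\Big|\le\sqrt{2|I_z|\,\|z\|_0\,\ell}.$$
3. Return an $s$-sparse $\hat\theta_{t,a,i}$ that passes all tests and satisfies $\|\hat\theta_{t,a,i}-\tilde\theta_{a,i}\|_1\le\Delta$. If there is none, return $\tilde\theta_{a,i}$.

**Theorem 1.** *Under Assumption 1, the following holds with probability at least $1-T^{-2}$, for all $t>KR$, $a\in[K]$ and $0\le i\le m$. We have $\|\tilde\theta_{a,i}-\theta_{a,i}\|_1\le\Delta$. The error $v=\hat\theta_{t,a,i}-\theta_{a,i}$ is $2s$-sparse with $\|v\|_1\le2\Delta$. For every $\delta\ge1/T$,*
$$\mathbb E_x\big[N_t(x,a)\mathbf 1\{|\langle v,x\rangle|>\delta\}\big]\lesssim\frac{\ell}{\delta^2}\min\Big\{s,\ \frac{\ell\Delta^2}{\delta^2}\Big\}.\tag{1}$$

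The first term of the minimum is what a mean squared error bound would give. The second shows that errors above $\Delta/\sqrt s$ are much rarer than that, although the covariates are only bounded. It is responsible for the optimal power of $s$ in the regret.

## 5. Online Allocation: CBwK Problem

### 5.1 The price update

Time is divided into epochs $(t_{k-1},t_k]$ of length $n_k$, with $t_0=0$. In epoch $k$, prices lie in
$$\Lambda_k=\{\lambda\in\Lambda:\|\lambda-\hat\lambda_k\|_1\le \varrho_k\}.$$
Here $\hat\lambda_1=0$, and each later center $\hat\lambda_k$ is the average of all earlier prices. If $L=0$, there is one epoch and $\varrho_1=2Z$. If $L>0$, the update takes a parameter $\mathcal E$ and uses
$$n_k=\max\Big\{1,\min\Big(t_{k-1},\Big\lfloor\frac{T-t_{k-1}}2\Big\rfloor\Big)\Big\},\qquad \varrho_k=4\sqrt{\frac H{Ln_k}},\qquad H=2\mathcal E+\frac{c_0\ell^4}L .$$
The lengths first double and then halve, so there are at most $2\log_2T+4\le\ell$ epochs.

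Let $\rho^{(k)}=(T\rho-\sum_{u\le t_{k-1}}b_u)/(T-t_{k-1})$ be the remaining capacity per round. Put $q=2+\log m$, $p=q/(q-1)$, $\eta_k=\varrho_k/\sqrt{n_k}$ and $\psi_k(\lambda)=\frac{q-1}2\|\lambda-\hat\lambda_k\|_p^2$. For $t$ in epoch $k$, the price is
$$\lambda_t=\arg\max_{\lambda\in\Lambda_k}\Big\{\eta_k\Big\langle\lambda,\sum_{t_{k-1}<u<t}b_u-(t-t_{k-1})\rho^{(k)}\Big\rangle-\psi_k(\lambda)\Big\}.\tag{2}$$
This is optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013).

### 5.2 Counterfactual optimism

Let $\hat g_{t,a}$ be $g_a$ with the estimates of Algorithm 1 plugged in, and let $\hat g_{t,0}=0$. Define
$$\beta(n)=(R/n)^{1/(1+\alpha)},\qquad w_t(x,a)=3Z\beta(N_t(x,a))\ \text{ for }a\in[K],\qquad w_t(x,0)=0 .$$

**Algorithm 2 (Primal-dual CBwK with counterfactual bonuses).** In each round $t$:

1. Compute $\lambda_t$ by (2).
2. If $t\le KR$, let $\pi_t$ be the next arm of $[K]$ in cyclic order. Otherwise let
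$$\pi_t(x)=\arg\max_{a\in\mathcal A}\{\hat g_{t,a}(x,\lambda_t)+w_t(x,a)\},$$
with ties broken by the smallest index.
3. Observe $x_t$, evaluate $\pi_1(x_t),\dots,\pi_t(x_t)$ in this order, and play $\pi_t(x_t)$.

## 6. Regret of Primal-Dual CBwK

### 6.1 Regret analysis

In the analysis we let the algorithm run for all $T$ rounds and stop counting rewards once a capacity is exceeded. Put
$$\Gamma_t=\mathbb E_x\Gamma(x,\pi_t(x)),\qquad S_t=\sum_{u\le t}\Gamma_u,\qquad \bar b_t=\mathbb E_xW_{\pi_t(x)}x .$$
The *clipped loss* is
$$\chi_t=\mathbb E_x\Big(\max_ag_a(x,\lambda_t)-g_{\pi_t(x)}(x,\lambda_t)-\tfrac12\operatorname{gap}(x)\Big)_+\le6Z .$$
The loss is measured at the current price, but it is clipped by the gap at $\lambda^*$. The next lemma shows that this quantity is enough. It lets us use a margin condition at $\lambda^*$ even if $\lambda_t$ never converges.

**Lemma 1.** *For every $t$,*
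$$\tfrac12\Gamma_t+\tfrac L2\|\lambda_t-\lambda^*\|_1^2+\langle\lambda_t-\lambda^*,\bar b_t-\rho\rangle\le\chi_t .$$

The primal rule is then required only to satisfy
$$\sum_{u\le t}\chi_u\le\mathcal E+\tfrac14S_t.\tag{3}$$

**Theorem 2.** *Use the prices (2) with any maps $\pi_t$ determined by the past.*

*(i) Suppose that, with probability at least $1-2T^{-2}$, (3) holds for all $t$. Then*
$$\operatorname{Regret}\lesssim\mathcal E+\mathcal D,\qquad \mathcal D=\begin{cases}Z\sqrt T\log(2m)&\text{if }L=0,\\ \ell^4/L&\text{under Assumption 3.}\end{cases}$$

*(ii) Under Assumption 3, the following holds with probability at least $1-T^{-2}$. For every $t$, if (3) holds at all times up to $t$, then $S_t\le4H$.*

Combining Theorems 1 and 2 gives our main upper bound.

**Theorem 3.** *Under Assumptions 1 and 2, run Algorithm 2 with*
$$R=\Big\lceil\ell\,\big(T^2s^{2+\alpha}\phi^{-2\alpha}\big)^{1/(4+\alpha)}+128\ell s^2\phi^{-2}\Big\rceil,\qquad\mathcal E=c_1KMZ^{1+\alpha}\ell R .$$
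*Then*
$$\operatorname{Regret}\lesssim\mathcal D+KMZ^{1+\alpha}\ell^2\Big(\phi^{-\frac{2\alpha}{4+\alpha}}s^{\frac{2+\alpha}{4+\alpha}}T^{\frac2{4+\alpha}}+\frac{s^2}{\phi^2}\Big).$$

For $\alpha=1$ and $L=0$, the hypotheses are implied by those of Theorem 5 of MXJ. Their learning term $s\sqrt{KT}$ is replaced by $Ks^{3/5}T^{2/5}$. The powers of $K$, $M$ and $Z$ are larger here, and the next theorem shows that the power of $K$ is necessary for this rate.

**Remark 1.** Without knapsacks, take $\lambda_t=\lambda^*=0$. Then $\Gamma_t\le2\chi_t$, so the proof of Theorem 3 gives regret $O(\mathcal E)$, with or without a null arm.

### 6.2 Lower bound

**Theorem 4.** *Let $\alpha\in[0,1]$, $s\ge3$, $T\ge c_2s^{3+\alpha/2}$, $d\ge T^2$ and $K\le\frac12(T/s)^{1/(4+\alpha)}$. Fix $m=1$, $\phi=1/80$, $M=4$ and $Z=2$. For every policy, even one that knows $F$:*

*(i) Some instance satisfying Assumptions 1–3 with $L=1/8$ has*
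$$\operatorname{Regret}\gtrsim Ks^{\frac{2+\alpha}{4+\alpha}}T^{\frac2{4+\alpha}}.$$
*For $\alpha=1$, this instance also satisfies the local margin, second-order growth and non-degeneracy conditions of MXJ (their Assumptions 4(ii) and 5).*

*(ii) Some instance satisfying Assumptions 1 and 2 has $\operatorname{Regret}\gtrsim\sqrt T$.*

In this range the term $s^2$ in Theorem 3 is dominated by the term before it. Both bounds of Theorem 3 are therefore minimax optimal in $K$, $s$ and $T$, up to logarithms.

### 6.3 A polynomial-time variant

Algorithm 1 takes time $(dT)^{O(s)}$. For $\alpha=1$, we can replace it by a linear program that uses only the rounds left undecided by the initial estimates. Let $\tilde g_a$ be $g_a$ with the $\tilde\theta_{a,i}$ plugged in. For $t>KR$, let
$$A_t(x)=\{a\in\mathcal A:\tilde g_a(x,\lambda_t)\ge\max_b\tilde g_b(x,\lambda_t)-6Z\Delta\},\qquad n_*=\lceil R/\Delta^2\rceil .$$
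Let $N'_t(x,a)$ count the rounds $u\in(KR,t)$ with $|A_u(x)|\ge2$ and $\pi_u(x)=a$.

**Algorithm 3.** Follow Algorithm 2, but for $t>KR$ define $\pi_t(x)$ as follows.

- (a) If $A_t(x)$ has one element, choose it.
- (b) Otherwise, if some $a\in A_t(x)$ has $N'_t(x,a)<n_*$, choose the first such arm.
- (c) Otherwise, maximize $\hat g_{t,a}(x,\lambda_t)+12Z\sqrt{R/N'_t(x,a)}$ over $A_t(x)$.

Let $\nu_u(x,a)=N'_u(x,a)^{-1/2}$ if $\pi_u(x)=a$ is chosen in case (c), and let $\nu_u(x,a)=0$ otherwise. The estimates used in $\hat g_{t,a}$ are
$$\hat\theta_{t,a,i}\in\arg\min_{\|\theta-\tilde\theta_{a,i}\|_1\le\Delta}\Big\|\sum_{u<t}\nu_u(x_u,a)\,x_u\,(y_{u,i}-\langle\theta,x_u\rangle)\Big\|_\infty .$$

Each round solves $K(m+1)$ linear programs of polynomial size and the convex program (2). All other steps take polynomial time.

**Theorem 5.** *Under Assumptions 1 and 2 with $\alpha=1$, run Algorithm 3 with $R=\lceil\ell(s/\phi)^{2/3}T^{4/9}+128\ell s^2\phi^{-2}\rceil$ and $\mathcal E=c_1K^2MZ^2\ell R$. Then*
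$$\operatorname{Regret}\lesssim\mathcal D+K^2MZ^2\ell^2\big((s/\phi)^{2/3}T^{4/9}+s^2/\phi^2\big).$$

## 7. Polylogarithmic Regret with Diverse Covariates

Let $a^*(x)$ maximize $g_a(x,\lambda^*)$. The next condition is Assumption 4(i) of MXJ, required only at the initial capacity.

**Assumption 4 (Diversity).** For some $\gamma,\zeta>0$, every $a\in[K]$ and every $2s$-sparse unit vector $v$ satisfy $\mathbb P_x(\langle v,x\rangle^2\ge\gamma,\ a^*(x)=a)\ge\zeta$.

**Theorem 6.** *Under Assumptions 1–4 with $\alpha=1$, run Algorithm 2 with*
$$R=\Big\lceil c_3\Big(\frac{\ell s^2}{\gamma\zeta}+\frac{KM^2Z^2\ell^2s^2}{\phi^2\zeta^2}+\frac{\ell^3}L\Big)\Big\rceil,\qquad\mathcal E=c_1KMZ^2\ell R .$$
*Then $\operatorname{Regret}\lesssim KMZ^2\ell R$. This is $O(s^2\ell^3+\ell^4)$ when $K$ and the constants of the assumptions are fixed.*

Compared with Theorem 8 of MXJ, this removes non-degeneracy and the explicit factor $m^2$, at the price of more logarithmic factors and a slower estimator. By Theorem 4, diversity cannot be removed as well.

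## 8. Discussion

Our algorithms need $s$, $\phi$, $\alpha$ and $Z$. They also need $M$ and $L$ to exploit growth, and $\gamma$ and $\zeta$ to exploit diversity. We have not studied adaptation to these quantities or optimized the logarithms. We do not know whether the exponent $2/5$ can be attained in time polynomial in $s$.

# Supplement

## A. Proofs of Main Results

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.

### A.1 Proof of Theorem 1

**The good event.** Let $\varepsilon=\sqrt{2\ell/R}\le\phi/(8s)$. Let $\hat\Sigma_a$ be the average of $x_ux_u^\top$ over the $R$ initial pulls of arm $a$. We require, for all $a,i,t,z$:

1. $\theta_{a,i}$ is feasible in Step 1, and $\|\hat\Sigma_a-\Sigma\|_{\max}\le\varepsilon$.
2. $\theta_{a,i}$ passes test $z$.
3. $\mathbb E_x[N_t(x,a)\mathbf 1\{\langle z,x\rangle\ge1\}]\le2|I_z|+2\|z\|_0\ell$.

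By Hoeffding's inequality, each scalar inequality in item 1 fails with probability at most $2e^{-\ell}$. For item 2, fix $n\le T$. The noise summed over the first $n$ qualifying rounds exceeds $\sqrt{2n\|z\|_0\ell}$ in absolute value with probability at most $2e^{-\|z\|_0\ell}$.

For item 3, let $B_u=\mathbf 1\{a_u=a,\langle z,x_u\rangle\ge1\}$ and $p_u=\mathbb E[B_u\mid\mathcal H_{u-1}]$. The left side of item 3 is $\sum_{u<t}p_u$. The process $\exp\sum_u(p_u/2-B_u)$ is a supermartingale, so item 3 fails at some $t$ with probability at most $e^{-\|z\|_0\ell}$.

At most $(24d^2T)^k$ vectors of $\mathcal Z$ have $k$ nonzero entries. A union bound gives total failure probability at most $T^{-2}$. We work on the complementary event.

**The initial estimate.** Let $h=\tilde\theta_{a,i}-\theta_{a,i}$. Since $\|\tilde\theta_{a,i}\|_1\le\|\theta_{a,i}\|_1$, the support of $\theta_{a,i}$ carries at least half of $\|h\|_1$. Also $\|\hat\Sigma_ah\|_\infty\le2\varepsilon$. Hence
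$$\frac\phi s\|h\|_1^2\le h^\top\Sigma h\le2\varepsilon\|h\|_1+\varepsilon\|h\|_1^2,$$
and $\|h\|_1\le4s\varepsilon/\phi=\Delta$. Thus $\theta_{a,i}$ is a candidate in Step 3. It follows that $v$ is $2s$-sparse and $\|v\|_1\le2\Delta\le1$.

**The tail bound.** We may assume $1/T\le\delta<\|v\|_1$, since otherwise the left side of (1) is zero. Fix the history and let $k=\lceil128\ell\|v\|_1^2/\delta^2\rceil$. Let $v'$ be the average of $k$ independent random vectors, each equal to $\|v\|_1\operatorname{sgn}(v_j)e_j$ with probability $|v_j|/\|v\|_1$.

Call $x$ *bad* if $|\langle v'-v,x\rangle|>\delta/8$. By Hoeffding's inequality, each fixed $x$ is bad with probability at most $2e^{-\ell}$. So the expectation of
$$\#\{u<t:x_u\text{ is bad}\}+T\,\mathbb P_x(x\text{ is bad})$$
is less than one. Fix a realization of $v'$ for which no past covariate is bad and $\mathbb P_x(x\text{ is bad})<1/T$.

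Round $2v'/\delta$ to the nearest point $z$ of $\frac1{4s}\mathbb Z^d$. Then $z\in\mathcal Z\cup\{0\}$ and $\|z\|_0\le\min(2s,k)$. For every $x$ that is not bad,
$$|\langle z,x\rangle-2\langle v,x\rangle/\delta|\le\tfrac14+\tfrac14=\tfrac12 .$$
For such $x$, we get two implications:
$$\langle v,x\rangle>\delta\ \Longrightarrow\ \langle z,x\rangle\ge1\ \Longrightarrow\ \langle v,x\rangle\ge\delta/4 .$$
Both $\hat\theta_{t,a,i}$ and $\theta_{a,i}$ pass test $z$, so
$$|I_z|\,\delta/4\le\sum_{u\in I_z}\langle v,x_u\rangle\le2\sqrt{2|I_z|\,\|z\|_0\ell}.$$
Thus $|I_z|\le128\|z\|_0\ell/\delta^2$. By item 3 and $\delta\le1$,
$$\mathbb E_x[N_t(x,a)\mathbf 1\{\langle v,x\rangle>\delta\}]\le2|I_z|+2\|z\|_0\ell+1\lesssim\frac{\ell\min(s,k)}{\delta^2}.$$
If $z=0$, the left side is at most $1$ and the bound still holds. The same argument applies to $-v$. Since $k\lesssim\ell\Delta^2/\delta^2$, this proves (1). ∎

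### A.2 Proof of Lemma 1

Let $\lambda'=(\lambda_t+\lambda^*)/2$. For each $x$, let $a=\pi_t(x)$ and let $a'$ maximize $g_b(x,\lambda')$ over $b$. We use the identities
$$2g_{a'}(x,\lambda')=g_{a'}(x,\lambda_t)+g_{a'}(x,\lambda^*),\qquad\langle\lambda_t-\lambda^*,W_ax\rangle=g_a(x,\lambda^*)-g_a(x,\lambda_t).$$
They give
$$2(D(\lambda')-D^*)+\langle\lambda_t-\lambda^*,\bar b_t-\rho\rangle=\mathbb E_x\big[g_{a'}(x,\lambda_t)-g_a(x,\lambda_t)-\Gamma(x,a')-\Gamma(x,a)\big].$$
Add $\Gamma_t/2$ to both sides. If $a'=a$, the new integrand is nonpositive. If $a'\ne a$, then $\Gamma(x,a)+\Gamma(x,a')\ge\operatorname{gap}(x)$, so it is at most $\max_bg_b(x,\lambda_t)-g_a(x,\lambda_t)-\operatorname{gap}(x)/2$. The right side is therefore at most $\chi_t$. Finally, $2(D(\lambda')-D^*)\ge\frac L2\|\lambda_t-\lambda^*\|_1^2$. ∎

### A.3 Proof of Theorem 2

Write $h(\lambda)=\|\lambda-\lambda^*\|_1$ and $U_t=\sum_{u\le t}(\rho-b_u)$. Define the potential
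$$\Psi_t(\lambda)=\langle\lambda^*-\lambda,U_t\rangle-\tfrac L4(T-t)h(\lambda)^2,\qquad\Psi_t=\max_{\lambda\in\Lambda}\Psi_t(\lambda).$$
Then $\Psi_0=0$, and $\Psi_t\ge\Psi_t(\lambda^*)=0$.

**Step 1: the potential controls the regret.** Let $\tau$ be the first round in which a capacity is exceeded, or $T$ if there is none. We have $\mathbb E[r_t\mid\mathcal H_{t-1}]=D^*-\Gamma_t-\langle\lambda^*,\rho-\bar b_t\rangle$. By optional stopping,
$$\operatorname{Regret}\le\mathbb EY+\mathbb E\max_t|r_t|,\qquad Y=S_\tau+\langle\lambda^*,U_\tau\rangle+(T-\tau)D^* .$$
The last expectation is $O(\sqrt{\log2T})$, which is $O(\mathcal D)$. We claim that
$$Y\le S_\tau+4\Psi_\tau.\tag{4}$$
If $\tau=T$, evaluate $\Psi_T$ at $\frac34\lambda^*$. If $\tau<T$, some resource $i$ has $U_{\tau,i}<-(T-\tau)\rho_i$. Take $\lambda=\frac34\lambda^*+\frac Z2e_i\in\Lambda$, for which $h(\lambda)\le\frac34Z$. Using $LZ\le\rho_{\min}$ and $Z\rho_{\min}\ge D^*$,
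$$\Psi_\tau\ge\tfrac14\langle\lambda^*,U_\tau\rangle+(T-\tau)\big(\tfrac12Z\rho_{\min}-\tfrac9{64}LZ^2\big)\ge\tfrac14\big(\langle\lambda^*,U_\tau\rangle+(T-\tau)D^*\big).$$
This proves (4).

**Step 2: the price update in one epoch.** Fix a round $t$ in epoch $k$ and put $t'=t_{k-1}$. Sums in Steps 2 and 3 run over $t'<u\le t$.

The function $\psi_k$ is $1$-strongly convex for $\|\cdot\|_p$. Hence $\Phi(y)=\max_{\lambda\in\Lambda_k}\{\langle\lambda,y\rangle-\psi_k(\lambda)\}$ is convex and $1$-smooth for $\|\cdot\|_q$, and its gradient is the maximizer (Kakade et al., 2012). Let $G_u=\eta_k\sum_{t'<j\le u}(b_j-\rho^{(k)})$. Then $\lambda_u=\nabla\Phi(G_{u-1}-\eta_k\rho^{(k)})$. Smoothness and convexity at this point give
$$\Phi(G_u)-\Phi(G_{u-1})\le\eta_k\langle\lambda_u,b_u-\rho^{(k)}\rangle+\tfrac12\eta_k^2\|b_u\|_q^2 .$$
Sum over $u$, and use $\Phi(0)=0$ and $\|b\|_q\le e\|b\|_\infty$. For every $\lambda\in\Lambda_k$,
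$$\sum_u\langle\lambda-\lambda_u,b_u-\rho^{(k)}\rangle\le O_t:=q\varrho_k\sqrt{n_k}+\frac{4\varrho_k}{\sqrt{n_k}}\sum_u\|b_u\|_\infty^2.\tag{5}$$

**Step 3: the potential in one epoch.** Let $T'=T-t'$. Since $\rho^{(k)}=\rho+U_{t'}/T'$,
$$\Psi_t(\lambda)=\frac{T-t}{T'}\Psi_{t'}(\lambda)+\sum_u\langle\lambda-\lambda^*,b_u-\rho^{(k)}\rangle .$$
By Lemma 1 and the definition of $\Psi_{t'}$,
$$\langle\lambda_u-\lambda^*,b_u-\rho^{(k)}\rangle\le\langle\lambda_u-\lambda^*,b_u-\bar b_u\rangle+\kappa_u+\frac{\Psi_{t'}(\lambda_u)}{T'},$$
where $\kappa_u=\chi_u-\frac12\Gamma_u-\frac L4h(\lambda_u)^2$. The weights on the values of $\Psi_{t'}(\cdot)$ add up to one. Together with (5), this gives, for all $\lambda\in\Lambda_k$,
$$\Psi_t(\lambda)\le\Psi_{t'}+\sum_u\kappa_u+\Xi_t,\qquad\Xi_t=O_t+\sum_u\langle\lambda_u-\lambda^*,b_u-\bar b_u\rangle.\tag{6}$$

**Step 4: the case $L=0$.** There is one epoch and $\Lambda_1=\Lambda$. By (4) and (6),
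$$Y\le4\Big(\sum_{u\le\tau}\chi_u-\tfrac14S_\tau\Big)+4\Xi_\tau .$$
The bracket is at most $\mathcal E$ when (3) holds, and it is always at most $6ZT$. The martingale in $\Xi_\tau$ has mean zero, and $\mathbb E\|b_u\|_\infty^2\lesssim\log(2m)$. Hence $\mathbb EY\lesssim\mathcal E+Z\sqrt T\log(2m)$.

**Step 5: the case $L>0$.** Each coordinate of $b_u-\bar b_u$ is conditionally sub-Gaussian with variance proxy $2$. By Jensen's inequality, $\langle\lambda_u-\lambda^*,b_u-\bar b_u\rangle$ has variance proxy $2h(\lambda_u)^2$. This is at most $8\varrho_k^2$ if $\lambda^*\in\Lambda_k$, an event decided at the start of the epoch.

So, with probability at least $1-T^{-2}$, we have $\|b_u\|_\infty^2\lesssim\ell$ for all $u$, and in every epoch with $\lambda^*\in\Lambda_k$,
$$\Xi_t\lesssim\ell\varrho_k\sqrt{n_k}=4\ell\sqrt{H/L}.$$
For large $c_0$, this means $\Xi_t\le H/(2\ell)$. We work on this event.

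We prove the following by induction on $k$. If $t$ lies in epoch $k$ and (3) holds at all times up to $t$, then
$$\Psi_t\le\frac{kH}{2\ell}+\sum_{u\le t}\kappa_u.\tag{7}$$
Since $k\le\ell$ and $\mathcal E\le H/2$, condition (3) shows that the right side of (7) is at most $H$. It also shows that (7) implies
$$\Psi_t+\tfrac14S_t+\tfrac L4\sum_{u\le t}h(\lambda_u)^2\le H.\tag{8}$$

If $n_k=1$, then $\varrho_k\ge4/L\ge4Z$. So $\Lambda_k=\Lambda$, and (7) follows from (6) and the induction hypothesis. This includes $k=1$.

If $n_k\ge2$, then $n_k\le t'$ and $n_k\le T-t$. By (8) at time $t'$ and convexity, $h(\hat\lambda_k)^2\le4H/(Lt')\le(\varrho_k/2)^2$. Thus $\Lambda_k$ contains every $\lambda\in\Lambda$ with $h(\lambda)\le y_0:=\varrho_k/2$. By (6), $\Psi_t(\lambda)$ is at most the right side of (7) for all such $\lambda$.

Now take $\lambda\in\Lambda$ with $h(\lambda)>y_0$. On the segment from $\lambda^*$ to $\lambda$, the value of $\Psi_t(\cdot)$ at distance $y$ from $\lambda^*$ has the form $Ay-By^2$, where $B=L(T-t)/4$. We have $Ay_0-By_0^2\le H\le By_0^2$, so $A\le2By_0$. The function is therefore nonincreasing for $y\ge y_0$, and the same bound holds for $\Psi_t(\lambda)$. This proves (7).

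Part (ii) follows from (8). For part (i), (4) and (8) give $Y\le4H$ with probability at least $1-3T^{-2}$. Since $\mathbb EY^2\lesssim Z^2T^2$, the Cauchy–Schwarz inequality bounds the contribution of the remaining event by $O(Z)$. As $Z\le1/L$, we get $\mathbb EY\lesssim H$. ∎

### A.4 Proof of Theorem 3

We verify (3) on the event of Theorem 1. The initial rounds contribute at most $6KZR$.

For $t>KR$, fix $x$, let $a=\pi_t(x)$, and let $b$ maximize $g_b(x,\lambda_t)$. Abbreviate $w_j=w_t(x,j)$ and $E_j=|\hat g_{t,j}(x,\lambda_t)-g_j(x,\lambda_t)|$. The selection rule gives
$$g_b(x,\lambda_t)-g_a(x,\lambda_t)\le2w_a+(E_a-w_a)+(E_b-w_b).$$
The integrand of $\chi_t$ is therefore at most
$$\big(2w_a-\tfrac12\operatorname{gap}(x)\big)_++2\sum_{j\in[K]}(E_j-w_j)_+.\tag{9}$$

**The bonuses.** For fixed $x$, each pair $(a,n)$ occurs at most once as $(\pi_t(x),N_t(x,\pi_t(x)))$. By Assumption 2, $\mathbb E_x(2w-\operatorname{gap}/2)_+\le8Mw^{1+\alpha}$ for every constant $w>0$. Summed over $t$, the first term of (9) contributes at most
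$$K\sum_{n\le T}8M(3Z)^{1+\alpha}R/n\le72KMZ^{1+\alpha}\ell R .$$

**The errors.** Write $v_{t,a,i}=\hat\theta_{t,a,i}-\theta_{a,i}$ and
$$X_{t,a,i}=\mathbb E_x\big(|\langle v_{t,a,i},x\rangle|-\beta(N_t(x,a))\big)_+ .$$
We have $E_a\le|\langle v_{t,a,0},x\rangle|+\sum_{i\in[m]}\lambda_{t,i}|\langle v_{t,a,i},x\rangle|$ and $1+\|\lambda_t\|_1\le3Z$. Hence $\mathbb E_x(E_a-w_a)_+\le3Z\max_iX_{t,a,i}$. Altogether,
$$\sum_{u\le t}\chi_u\le78KMZ^{1+\alpha}\ell R+6Z\sum_{KR<u\le t}\ \sum_{a\in[K]}\max_iX_{u,a,i}.\tag{10}$$

Drop the indices. We have $\beta(N)\ge1/T$ and $|\langle v,x\rangle|\le1$. Also, $\beta(N)\le\delta$ implies $N\delta^{1+\alpha}/R\ge1$. Therefore
$$X=\int_{1/T}^1\mathbb P_x\big(\beta(N)\le\delta<|\langle v,x\rangle|\big)\,d\delta\le\frac1R\int_{1/T}^1\delta^{1+\alpha}\,\mathbb E_x\big[N\mathbf 1\{|\langle v,x\rangle|>\delta\}\big]\,d\delta .$$
Apply (1) together with $\min(s,y)\le s^{1-\alpha/2}y^{\alpha/2}$. The integrand becomes a multiple of $1/\delta$, and
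$$X\lesssim\frac{\ell^2}Rs^{1-\alpha/2}(\ell\Delta^2)^{\alpha/2}\lesssim\frac{\ell^{2+\alpha}s^{1+\alpha/2}}{\phi^\alpha R^{1+\alpha/2}}\le\frac{\ell R}T .$$
The last step uses $R^{2+\alpha/2}\ge\ell^{2+\alpha/2}Ts^{1+\alpha/2}\phi^{-\alpha}$. By (10), $\sum_{u\le T}\chi_u\le\mathcal E$, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 4

**The instances for (i).** Put
$$k=s-2,\qquad\delta=(k/T)^{1/(4+\alpha)},\qquad\epsilon=6\delta/\sqrt k,\qquad n=\lceil\epsilon^{-2}\rceil,\qquad Q=\lceil1/\delta\rceil .$$
For large $c_2$ we have $k\epsilon\le1/32$, and hence $\delta\le1/192$. Also $Q\ge2K$ and $2+QkT\le d$.

Apart from coordinates $1$ and $2$, reserve $Q$ *blocks* of coordinates. Each block consists of $k$ *slots*, each with $T$ coordinates. The covariate has three types.

- Type A has probability $\delta^\alpha/4$. The first two coordinates are $(-2\delta V,0)$, with $V$ uniform on $[1,2]$. One uniformly chosen block is filled with independent random signs, and all other coordinates are zero.
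- Type B has probability $1/2-\delta^\alpha/4$. The first two coordinates are $(-1,0)$, and all others are independent random signs.
- Type C has probability $1/2$. The first two coordinates are $(-1,V')$, with $V'$ uniform on $[0,1]$, and all others are zero.

Draw distinct blocks $J_1,\dots,J_K$ uniformly at random, and independent fair bits $\sigma_1,\dots,\sigma_K$. For each arm $a$, choose one uniformly random coordinate in each slot of $J_a$. Let $h_a\in\{0,1\}^d$ indicate these $k$ coordinates. Set
$$\mu_a=\tfrac12e_1+\mathbf 1\{a=1\}e_2+\sigma_a\epsilon h_a,\qquad W_a=\mathbf 1\{a=1\}e_2^\top,\qquad\rho=1 .$$
The reward noise is standard Gaussian, and consumption is noiseless. All parameters are $s$-sparse, and all means lie in $[-1,1]$. The capacity is never exceeded, so $\lambda^*=0$ and the two benchmarks coincide.

**The assumptions hold.** The upper left $2\times2$ block of $\Sigma$ has determinant at least $1/16$ and trace at most $7/6$. The rest of $\Sigma$ is diagonal, with entries in $[1/4,1/2]$. So all eigenvalues lie in $[1/20,7/6]$. The vectors in Assumption 1 satisfy $\|v\|_1^2\le4s\|v\|_2^2$, so it holds with $\phi=1/80$.

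Consider the gap at any price $\lambda\in[0,1/4]$, and let $y>0$.

- On type A, at most one arm has a mean different from $-\delta V$. The gap is at least the minimum of $\delta$ and the absolute value of that mean. Since $V$ is uniform, the gap is at most $y$ with conditional probability at most $\min(1,2y/\delta)$.
- On type B, the gap is at least $1/4$.
- On type C, the gap is $|(1-\lambda)V'-1/2|$. It is at most $y$ with conditional probability at most $\min(1,8y/3)$.

The total probability is at most $(\frac12+2+\frac43)y^\alpha\le4y^\alpha$. This gives Assumption 2 and the local margin condition of MXJ.

Expected consumption is at most $1/4$ under any policy. So $D(\lambda)-D^*\ge\frac34\lambda\ge\lambda^2/8$ on $\Lambda=[0,4]$, which is Assumption 3. For every capacity rate above $1/2$, the optimal price is zero and the constraint is slack, which is non-degeneracy. Finally, for $\lambda\le1/4$,
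$$D'(\lambda)-D'(0)=\frac12\int_{1/2}^{1/(2-2\lambda)}y\,dy\ge\frac\lambda8,$$
which is the second-order growth condition of MXJ.

**Reduction to one arm.** Let $f_a(x)=\langle\mu_a,x\rangle$. At each $x$, at most one arm has a positive mean. The regret is therefore $\sum_a\mathbb E\,\mathrm{Reg}_a$, where
$$\mathrm{Reg}_a=\sum_t\Big[(f_a(x_t))_+\mathbf 1\{a_t\ne a\}+(-f_a(x_t))_+\mathbf 1\{a_t=a\}\Big].$$
Fix $a$ and condition on all the random choices made for the other arms. Then $J_a$ is uniform on a set $\mathcal J$ with $|\mathcal J|\ge Q/2\ge1/(2\delta)$. Let $P_0$ be the law when $\sigma_a=0$. Let $P_J$ be the law when $\sigma_a=1$ and $J_a=J$, averaged over $h_a$.

Call a pull of arm $a$ *$J$-informative* if its covariate has type B, or has type A with block $J$. Let $N_J$ count these pulls. We show below that
$$|P_J(N_J<n)-P_0(N_J<n)|\le1/8.\tag{11}$$

Under $P_0$, a pull of arm $a$ costs at least $\delta$ on type A and $1/2$ on type B. So $\mathrm{Reg}_a\ge\frac1{2|\mathcal J|}\sum_{J\in\mathcal J}N_J$, and
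$$E_0\,\mathrm{Reg}_a\ge\frac n2\cdot\frac1{|\mathcal J|}\sum_{J\in\mathcal J}P_0(N_J\ge n).$$

Under $P_J$, let $G$ count the rounds of type A with block $J$ in which $\langle h_a,x_t\rangle\ge\sqrt k/2$. In these rounds $f_a\ge\delta$, so $\mathrm{Reg}_a\ge\delta(G-N_J)$. By the Paley–Zygmund inequality and symmetry, a sum of $k$ random signs is at least $\sqrt k/2$ with probability at least $3/32$. Thus $G$ is binomial with mean
$$\bar G\ge T\cdot\frac{\delta^\alpha}4\cdot\frac\delta2\cdot\frac3{32}=\frac{3k}{256\,\delta^3}\ge\frac n{5\delta}\ge32n,$$
where we used $n\le k/(18\delta^2)$. By Chebyshev's inequality, $P_J(G<\bar G/2)\le1/8$. If $G\ge\bar G/2$ and $N_J<n$, then $\mathrm{Reg}_a\ge\delta\bar G/4\ge n/20$. With (11),
$$E_J\,\mathrm{Reg}_a\ge\frac n{20}\Big(P_0(N_J<n)-\frac14\Big).$$

Averaging over $\sigma_a$ and $J$ gives $\mathbb E\,\mathrm{Reg}_a\ge3n/160$. Since $n\ge k/(36\delta^2)$ and $k\ge s/3$, summing over the arms proves (i).

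**Proof of (11).** Stop the process after the $n$th $J$-informative pull. The stopped history determines whether $N_J<n$. Let $P^{(i)}$ be its law when the coefficient $\epsilon$ is placed only in the first $i$ slots of $J$. Then $P^{(0)}$ and $P^{(k)}$ are the stopped versions of $P_0$ and $P_J$. It suffices to show that consecutive laws are within $2\epsilon$ in total variation, since $2k\epsilon\le1/8$.

By convexity of total variation, we may fix the chosen coordinates in the first $i-1$ slots. Let $z_{t,1},\dots,z_{t,T}$ be the entries of $x_t$ in slot $i$. Let $\xi_t$ be the reward minus its mean under $P^{(i-1)}$. The likelihood ratio of $P^{(i)}$ to $P^{(i-1)}$ up to time $t$ is
$$\bar Y_t=\frac1T\sum_{j=1}^TY_{t,j},\qquad Y_{t,j}=\prod_u\exp(\epsilon z_{u,j}\xi_u-\epsilon^2/2).$$
The product runs over the informative pulls up to time $t$ in the stopped history. Let $n_t\le n$ be their number.

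Take expectations under $P^{(i-1)}$. The process $Y_{t,j}^2e^{-\epsilon^2n_t}$ is a martingale, so $\mathbb EY_{t,j}^2\le e^{n\epsilon^2}\le e^2$. For signs $z,z'$,
$$\mathbb Ee^{\epsilon(z+z')\xi-\epsilon^2}=e^{\epsilon^2zz'}=\cosh\epsilon^2+zz'\sinh\epsilon^2 .$$
At an informative pull, the expectation of $\bar Y_t^2$ given the past, $x_t$ and $a_t$ is therefore
$$\cosh(\epsilon^2)\,\bar Y_{t-1}^2+\sinh(\epsilon^2)\Big(\frac1T\sum_jY_{t-1,j}z_{t,j}\Big)^2 .$$
In any other round, $\bar Y_t=\bar Y_{t-1}$.

The $z_{t,j}$ are independent of the past and uncorrelated, with second moments at most one. So the last square has expectation at most $e^2/T$, even when we include the rounds without an informative pull. Hence $\mathbb E[\bar Y_t^2/\cosh(\epsilon^2)^{n_t}]$ grows by at most $e^2\sinh(\epsilon^2)/T$ per round, and
$$\mathbb E\bar Y_T^2\le\cosh(\epsilon^2)^n(1+e^2\sinh\epsilon^2)\le e^{\epsilon^2}(1+e^2\sinh\epsilon^2)\le1+16\epsilon^2 .$$
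The total variation distance is at most $\frac12(\mathbb E\bar Y_T^2-1)^{1/2}\le2\epsilon$, as required.

**Part (ii).** Let the first coordinate of $x$ equal $1$, and let the others be independent random signs. Take $\mu_1=e_1$, $W_1=e_1^\top/2$ and $\rho=1/2$. For $a\ge2$, take $\mu_a=-e_1$ and $W_a=0$. Rewards are noiseless, and each pull of arm $1$ consumes an independent Bernoulli$(1/2)$ amount.

Then $\Sigma=I$, the price $\lambda^*=0$ is optimal, the gap is $1$, and both benchmarks equal $T$. Draw the consumptions of $T$ successive pulls of arm $1$ in advance, and let $B$ be their sum. At least $(B-T/2)_+$ of these pulls cannot be completed within the capacity. The regret is thus at least $\mathbb E(B-T/2)_+\gtrsim\sqrt T$. ∎

### A.6 Proof of Theorem 5

We verify (3). By the proof of Theorem 1, with probability at least $1-T^{-2}$ all initial estimates have $\ell_1$ error at most $\Delta$. On this event $|\tilde g_a-g_a|\le3Z\Delta$. So $A_t(x)$ contains every maximizer of $g_a(x,\lambda_t)$, and each of its arms is within $12Z\Delta$ of the maximum.

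The initial rounds contribute at most $6KZR$ to $\sum_t\chi_t$, and case (a) contributes nothing. For each $x$, case (b) occurs at most $(K+1)n_*$ times. Each time the integrand is at most $12Z\Delta\,\mathbf 1\{\operatorname{gap}(x)\le24Z\Delta\}$. So case (b) contributes $O(Kn_*MZ^2\Delta^2)=O(KMZ^2R)$.

In case (c), the argument leading to (10) applies with $N'$ in place of $N$ and with $\beta(n)=4\sqrt{R/n}$, $\beta(0)=\infty$. With $X$ defined accordingly,
$$\sum_{u\le t}\chi_u\le O(KMZ^2\ell R)+6Z\sum_{KR<u\le t}\ \sum_{a\in[K]}\max_iX_{u,a,i}.\tag{12}$$

**Reduction to a weighted squared error.** Fix $t,a,i$. Let $v$ be the error of $\hat\theta_{t,a,i}$, so that $\|v\|_1\le2\Delta\le1$. Write $N'=N'_t(x,a)$ and
$$\bar\nu(x)=\sum_{u<t}\nu_u(x,a)=\sum_{n=n_*}^{N'-1}n^{-1/2}.$$
If $N'<2n_*$, then $\beta(N')\ge2\Delta\ge|\langle v,x\rangle|$. Otherwise $\bar\nu(x)\ge\sqrt{N'}/2$, and we use $(y-\beta)_+\le y^2/(4\beta)$. Together, the two cases give
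$$X_{t,a,i}\le\frac{\mathbb E_x[\bar\nu(x)\langle v,x\rangle^2]}{8\sqrt R}.\tag{13}$$

**The variance is small.** Let $V_t=\mathbb E_x\sum_{u<t}\nu_u(x,a)^2$. The inner sum is at most $\ell$, and it vanishes unless case (c) has occurred at $x$. If it has, two distinct arms have each been prescribed at least $n_*$ times at $x$. Then $\sum_{u<t}\Gamma(x,\pi_u(x))\ge n_*\operatorname{gap}(x)$. Splitting according to whether $\operatorname{gap}(x)\le\Delta$, and using Markov's inequality,
$$V_t\le\ell\Big(M\Delta+\frac{S_{t-1}}{n_*\Delta}\Big)\le\ell\Delta\Big(M+\frac{S_{t-1}}R\Big).$$

**Concentration.** Fix a deterministic $c\in(0,1]$ and put $\eta=c/\sqrt\Delta$. Then $\eta\nu_u\le1$. Consider the martingales
$$\sum_{u<t}\nu_u(x_u,a)x_u\big(y_{u,i}-\langle\theta_{a,i},x_u\rangle\big),\qquad\sum_{u<t}\nu_u(x_u,a)x_ux_u^\top-\mathbb E_x[\bar\nu(x)xx^\top].$$
The increment $I_u$ of any entry satisfies
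$$\mathbb E[e^{\pm\eta I_u}\mid\mathcal H_{u-1}]\le\exp\big(\eta^2\,\mathbb E_x\nu_u(x,a)^2\big).$$
For the first martingale this follows from $e^{y/2}\le1+y$ on $[0,1]$. For the second it follows from $e^y\le1+y+y^2$ on $[-1,1]$. By Ville's inequality and a union bound, with probability at least $1-T^{-2}$, all entries are bounded in absolute value, for all $t,a,i$, by
$$B_t=\eta V_t+\ell/\eta\le\ell\sqrt\Delta\,\big(cM+cS_{t-1}/R+1/c\big).$$

The true parameter is feasible in the program defining $\hat\theta_{t,a,i}$. Hence $\|\sum_{u<t}\nu_u(x_u,a)x_ux_u^\top v\|_\infty\le2B_t$, and
$$\mathbb E_x[\bar\nu(x)\langle v,x\rangle^2]\le2B_t\|v\|_1+B_t\|v\|_1^2\le6\Delta B_t .$$
The choice of $R$ gives
$$T\ell\Delta^{3/2}R^{-1/2}\lesssim T\ell^{7/4}(s/\phi)^{3/2}R^{-5/4}\le R .$$
By (13), the last term of (12) is at most $c'KZ(cMR+cS_t+R/c)$ for a universal constant $c'\ge1$. Taking $c=1/(4c'KZ)$ proves (3) with $\mathcal E=c_1K^2MZ^2\ell R$. Theorem 2 completes the proof. ∎

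### A.7 Proof of Theorem 6

Work on the events of Theorem 1 and Theorem 2(ii). The choice of $R$ gives $H\lesssim KMZ^2\ell R$. We show by induction on $t>KR$ that every $X_{t,a,i}$ in (10) is zero. Then (3) holds for all $t$, and Theorem 2(i) gives the result.

Suppose the claim holds before round $t$. By (10), condition (3) holds up to time $t-1$, so $S_{t-1}\le4H$. Since $N_t(x,a)\le t-1$, it suffices to show that each error $v=v_{t,a,i}$ satisfies
$$\|v\|_1^2\le R/(t-1).\tag{14}$$

Suppose first that $t-1\le64MH/\zeta^2$. Then $R/(t-1)\gtrsim\zeta^2/(KM^2Z^2\ell)$, while $\|v\|_1^2\le4\Delta^2=128s^2\ell/(\phi^2R)$. So (14) follows from the second term in the definition of $R$.

Now suppose that $t-1>64MH/\zeta^2$ and $v\ne0$. With $y=\zeta/(4M)$, we have $\mathbb P_x(\pi_u(x)\ne a^*(x))\le My+\Gamma_u/y$. Hence
$$\sum_{u<t}\mathbb P_x(\pi_u(x)\ne a^*(x))\le\frac{(t-1)\zeta}4+\frac{16MH}\zeta\le\frac{(t-1)\zeta}2 .$$
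Let $\delta=\sqrt\gamma\,\|v\|_2/2$. By Assumption 4,
$$\mathbb E_x[N_t(x,a)\mathbf 1\{|\langle v,x\rangle|>\delta\}]\ge(t-1)\zeta/2 .$$
If $\delta\ge1/T$, then (1) gives $\delta^2\lesssim s\ell/(\zeta(t-1))$. If $\delta<1/T$, the same bound is immediate. Therefore
$$\|v\|_1^2\le2s\|v\|_2^2\lesssim\frac{s^2\ell}{\gamma\zeta(t-1)},$$
and (14) follows from the first term in the definition of $R$. ∎
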